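# Leveling with Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grid-leveling problem of Cornelsen, Karrenbauer, and Li is a least absolute deviation regression with a totally unimodular matrix, and it is solved quickly because it is dual to a min-cost flow problem. We show that min-cost flow algorithms serve every totally unimodular matrix. Such an $m\times n$ matrix can be preprocessed in expected time $\tilde O(mn)$. Afterwards, any linear program, integer program, or least absolute deviation regression with this matrix and polynomially bounded integer data is solved exactly in expected time $(m+n)^{1+o(1)}$. The total time is thus almost linear in the number of matrix entries. For square matrices it is $\tilde O(n^2)$, whereas the best previous bound was the time for matrix multiplication.

## 1 Introduction

When the average brightness of each block of a JPEG image is lost, it can be estimated by shifting the blocks until the jumps along their borders are as small as possible. Cornelsen, Karrenbauer, and Li [8] call this the *grid-leveling problem*. It asks for a bounded integer vector $h$ that minimizes $\|Ah-d\|_1$, where $A$ is the edge-node incidence matrix of a grid. They solve it as the dual of a min-cost flow problem, which in their experiments is about a hundred times faster than a general LP solver.

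They also remark that the same regression is polynomial for *every* totally unimodular matrix $A$, that is, whenever all square submatrices have determinant $0$ or $\pm1$. For this case, they refer to general linear programming. The gap between the two cases has since grown. Min-cost flow now takes almost linear time, while the general case still takes as long as multiplying two matrices. We ask whether the speed comes from the network or from total unimodularity alone.

By Seymour's theorem [19], a totally unimodular matrix is glued together in a tree-like way from networks, duals of networks, and copies of one small matrix. This alone does not give a fast algorithm. A subtree acts on the rest through a convex function of two variables that may have many linear pieces. Searching for these variables at a central node and recursing multiplies the effort on each of logarithmically many levels. Moreover, the known algorithm for finding the tree takes cubic time.

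**1.1 Related Work.** Linear programs with a totally unimodular matrix and integer right-hand side have integer optima [18], and Tardos [20] solves them in strongly polynomial time. For polynomially bounded data, the fastest algorithms that we know of are those for arbitrary matrices. With $m\ge n$, they take time $\tilde O(mn+n^{2.5})$ [4] or $m^{\omega+o(1)}$ [7, 26]. Here $\tilde O$ hides polylogarithmic factors, and $\omega$ is the exponent of matrix multiplication, for which the bound $9/4$ was recently announced [16]. Min-cost flow takes almost linear time by Chen *et al.* [5], and a recent preprint gives near-linear time [25].

Truemper finds Seymour's decomposition in time $O((m+n)^3)$ [22]. He also solves maximum flow and shortest route problems in matroids by replacing one side of a sum with data on the connecting elements [21]. That idea is the closest ancestor of our Sect. 4. The tree form of the decomposition appears in Dinitz and Kortsarz [11]. Artmann, Weismantel, and Zenklusen [2] exploit that small solutions cross a sum in only a few patterns.

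We borrow three further ideas. Conformal sums with step lengths that are powers of two are standard in augmentation algorithms [12]. Rounding a flow bit by bit is used by Cohen [6]. Reading separations off a random linear system goes back to Linial, Lovász, and Wigderson [14].

**1.2 Our contribution.** We consider the *unimodular leveling problem*, in which every entry of $h$ and of $Ah$ has a convex piecewise linear cost on a bounded interval. Let $s\ge m+n$ be the total number of linear pieces. All interval ends, breakpoints, and slopes are integers of absolute value at most $U\ge2$.

**THEOREM 1.1.** *A totally unimodular $m\times n$ matrix $A$ can be preprocessed in expected time $\tilde O(mn)$ such that the following holds for every fixed $\varepsilon>0$. Each instance of the unimodular leveling problem with matrix $A$ is solved exactly, or found to be infeasible, in expected time $O(s^{1+\varepsilon}\log^{O(1/\varepsilon)}U)$. If $\log U=s^{o(1)}$, the expected time is $s^{1+o(1)}$.*

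For linear programs and regressions we have $s=O(m+n)$. With polynomially bounded data, the first instance then takes time $\tilde O(mn)+(m+n)^{1+o(1)}$. For $m\ge n$, such a bound was known only when $m\ge n^{3/2}$ [4]. Every further instance is solved as fast as a flow problem with $m+n$ edges, up to a subpolynomial factor. The preprocessing counts all $mn$ entries, so it is not linear in the size of a sparse matrix. Unlike the bound in [8], ours depends on the size of the costs.

Sect. 2 defines the problem, and Sect. 3 restates it on a tree of networks. Sect. 4 reduces the problem on this tree to min-cost flow. Sect. 5 computes the tree.

## 2 The Unimodular Leveling Problem

We call the $N=m+n$ rows and columns of $A$ its *elements* and let
$$L(A)=\{(Ah,h):h\in\mathbb R^n\}.$$
Each element $e$ has a cost function $f_e$ as in Sect. 1.2, defined on an interval called its *domain*. A domain may be a single point, which counts as one piece. A vector is *feasible* if each entry lies in its domain. The problem is

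$$\text{minimize } f(x)=\sum_e f_e(x_e)\quad\text{over the feasible integer vectors } x\in L(A).\tag{2.1}$$

Regression is the case $f_i(t)=|t-d_i|$ on the rows. The program $\min\{c^Th: Ah\le b\}$ is the case of linear costs on the columns. If such a problem has unbounded variables and a finite optimum, then by Cramer's rule it has an optimum with $\|h\|_\infty\le nU$. So bounded domains are no restriction. Unboundedness of a feasible program is detected by solving it with $b=0$ in the box $[-1,1]^n$.

A linear space is *regular* if each nonzero vector of minimal support is a multiple of a $\{0,\pm1\}$-vector. These $\{0,\pm1\}$-vectors are its *circuits*. A sum of vectors is *conformal* if no two summands have opposite signs in any coordinate. We use the following classical facts [17, 18, 23].

* **(R1)** The regular spaces are the kernels of totally unimodular matrices. In particular, $L(A)$ is regular. Over a regular space, dropping integrality in (2.1) changes neither feasibility nor the optimum value.
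* **(R2)** Every integer vector of a regular space is a conformal sum of circuits.
* **(R3)** Call the set of odd entries of an integer vector of the space a *cycle*. Each cycle is the support of a $\{0,\pm1\}$-vector of the space. Two regular spaces with the same cycles differ only by sign changes of coordinates.

Let $g$ be a cost function with $g_e(0)=0$ for all $e$, and let $y=\sum_i y_i$ be a conformal sum with $y$ feasible. Since $g_e(\theta t)\le\theta g_e(t)$ for $0\le\theta\le1$, all $y_i$ are feasible and
$$\sum_i g(y_i)\le g(y).\tag{2.2}$$

A regular space is *basic* if it is the space of circulations of a given digraph, or the space of tensions (differences of node potentials) of a given digraph, or has at most ten coordinates. In these cases (2.1) is, respectively, a min-cost flow problem, the dual of one [1], or a problem in fixed dimension. As in [8, Lemma 4.1], the dual is solved by valid node potentials. The algorithm of [5] computes a flow together with such potentials, which gives the following.

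**PROPERTY 2.1.** *Over a basic space, (2.1) can be solved in expected time $s^{1+o(1)}\log^{O(1)}U$.*

## 3 Transformation to a Tree of Networks

A *tree of networks* is a tree $T$ with a basic space $L_v\subseteq\mathbb R^{E_v}$ at every node $v$, subject to two conditions.

1. Every element lies either in exactly one set $E_v$, and is then called *real*, or in the sets of exactly two adjacent nodes.
2. For each tree edge $vw$, the *joint* $Z=E_v\cap E_w$ has $0$, $1$, or $3$ elements. If it has three, its indicator vector $\mathbf 1_Z$ is a circuit of both $L_v$ and $L_w$.

A *state* is a vector on all elements whose restriction to each $E_v$ lies in $L_v$. The tree *represents* the space of the restrictions of states to the real elements. Costs and feasibility refer to real elements only. Adding a multiple of $\mathbf 1_Z$ for a three-element joint $Z$ is called a *shift*. It turns a state into a state with the same real part.

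**THEOREM 3.1.** *A tree of networks with $\sum_v|E_v|=O(N)$ that represents $L(A)$ can be computed in expected time $\tilde O(mn)$.*

The existence of the tree is a form of Seymour's theorem. We prove Theorem 3.1 in Sect. 5, and first show how to split and to round states. The *patterns* of a joint $Z$ are the zero vector and the signed unit vectors $\pm\mathbf e_z$ for $z\in Z$.

**LEMMA 3.1.** *For every integer state $x$, there are $\{0,\pm1\}$-states $\chi_1,\dots,\chi_q$ that have a pattern on every joint and whose real parts are nonzero and sum conformally to the real part of $x$.*

*Proof.* Shift $x$ such that the median of its entries on each three-element joint is $0$. By (R2), write the restriction of $x$ to each $E_v$ as a conformal sum of circuits of $L_v$.

Each such circuit $\chi$ has a pattern on each joint $Z$ of $v$. Otherwise it has the values $(1,0,-1)$ on $Z$, in some order. The set $\operatorname{supp}\chi\cup Z$ exceeds $\operatorname{supp}\chi$ by one element, so the vectors of $L_v$ supported in it form a space of dimension at most two. Those that also vanish on the third element of $Z$ form a space of dimension at most one. Hence $\chi+\mathbf 1_Z$ has minimal support. But it has the values $(2,1,0)$ on $Z$, which contradicts regularity.

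By conformality, each nonzero pattern occurs equally often on the two sides of a joint. Match these occurrences arbitrarily. A circuit has at most one partner across each joint, and $T$ is a tree. So each connected component of the matching contains at most one circuit per node. Extended by zeros, it is a state. We discard the components whose real part is zero. ∎

**COROLLARY 3.1.** *The space represented by a tree of networks is regular, and each of its integer vectors extends to an integer state.*

*Proof.* A vector of minimal support has a multiple that is the real part of an integer state. By minimality, it is proportional to the real part of $\chi_1$. This proves regularity and shows that circuits extend. The rest follows from (R2). ∎

**LEMMA 3.2.** *Let $F$ meet every $E_v$ in a cycle of $L_v$ and every joint in at most one element. Then a $\{0,\pm1\}$-state with support $F$ can be found in linear time.*

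*Proof.* At each node, take a $\{0,\pm1\}$-vector with support $F\cap E_v$. It comes from an Euler orientation for circulations, from $0/1$ potentials for tensions, and from enumeration otherwise. Going down from a root, negate the vector of a child if it disagrees with that of its parent on their joint. ∎

**LEMMA 3.3.** *A feasible state with entries in $2^{-p}\mathbb Z$ can be rounded to a feasible integer state of no greater cost in $p$ passes over the tree.*

*Proof.* Let $x$ be the state, let $p\ge1$, and let $F$ be the set of odd entries of $2^px$. After shifts by $2^{-p}\mathbf 1_Z$, the set $F$ meets each joint at most once. Take $\chi$ from Lemma 3.2. Both states $x\pm2^{-p}\chi$ have entries in $2^{-p+1}\mathbb Z$. No entry passes an integer between them, so both are feasible and the cost is linear on the segment. We continue with the cheaper one. ∎

## 4 Solving the Problem on the Tree

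In this section, the *size* $s$ of an instance is $\sum_v|E_v|$ plus the number of linear pieces. Together with Theorem 3.1, the next theorem proves Theorem 1.1.

**THEOREM 4.1.** *For every integer $B\ge2$, problem (2.1) over the space represented by a given tree of networks can be solved in expected time*
$$s^{1+o(1)}\,B^{O(1)}\,(\log sU)^{O(1+\log_B s)}.$$

Indeed, the first bound of Theorem 1.1 follows with $B=\lceil s^{\varepsilon/c}\rceil$ for a large constant $c$. The second follows with $\log B\approx\sqrt{\log s\cdot\log\log sU}$.

To obtain a starting point, let $M=sU+1$. If a domain does not contain $0$, we extend it to $0$ by one piece on which the cost grows at rate $M$ with the distance from the old domain.

**LEMMA 4.1.** *If the original instance is feasible, then every optimal integer state of the extended instance is feasible for the original one.*

*Proof.* Let $x$ violate the original domain of $e$, and let $x'$ be an integer state that violates none. Apply Lemma 3.1 to $x'-x$ and take a summand $\chi$ with $\chi_e\ne0$. Adding $\chi$ to $x$ moves real entries only towards $x'$. This saves $M$ on $e$ and costs at most $U$ on each other element. So $x$ is not optimal. ∎

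**4.1 A Divide and Conquer Approach.** We divide the tree into many parts at once, so that the recursion is shallow. Root $T$ and process it bottom-up. Mark a node if its subtree, without the subtrees of nodes marked before, has more than $|T|/B$ nodes. The marked nodes and their lowest common ancestors form the *core*, which has at most $2B$ nodes.

The components of the remaining forest are the *clusters*. Each has at most $|T|/B$ nodes and is attached to the core by one or two joints. In the first case it is *pendant*. There may be many pendant clusters, but only $O(B)$ other joints are incident to the core.

Let $x$ be the current integer state, and let $g_e(t)=f_e(x_e+t)-f_e(x_e)$ be the residual costs. A *pattern* $\pi$ of a cluster $C$ consists of one pattern for each joint that attaches it. Let $D=2sU$. For each $\pi$ and each power of two $2^j$ with $1\le 2^j\le D$, we solve the problem on $C$ recursively with costs $g$. In this call the elements of the attaching joints count as real, and their domains fix them to $2^j\pi$ at zero cost. Each solution found is a *move* of $C$. A cluster has at most
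$$J=49(\lfloor\log_2D\rfloor+1)$$
moves. We number the moves of all clusters as $y_1,y_2,\dots$

The *master problem* replaces each cluster by its moves. It has a coefficient $t_k\in[0,1]$ for each move and a vector $y^v\in L_v$ for each core node. The vector $y^v$ must be feasible for $g$, and its entries on joints that do not lead to a pendant cluster must lie in $[-D,D]$. On a cluster, we take the vector $\sum t_ky_k$, summed over its moves. All these vectors must agree on the joints, so that they form a state $y$. The objective is to minimize
$$\sum_{v\text{ in the core}}g(y^v)+\sum_kt_k\,g(y_k).$$

**LEMMA 4.2.** *Let $\gamma$ be the difference between $f(x)$ and the optimum, and let $y$ come from an optimal solution of the master problem. For $0\le\theta\le1/J$, the state $x+\theta y$ is feasible and costs at most $f(x)-\theta\gamma/2$.*

*Proof.* On a cluster, $\theta y$ is a convex combination of the moves and zero. On a core node, it is a convex combination of $y^v$ and zero. So $\theta y$ is feasible for $g$, and $g(\theta y)$ is at most $\theta$ times the master optimum. It remains to give a master solution of value at most $-\gamma/2$.

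Let $x^*$ be an optimal integer state, and apply Lemma 3.1 to $x^*-x$. Each real entry of this difference has absolute value at most $2U$, so $q\le D$. The state $\delta=\chi_1+\dots+\chi_q$ has $g(\delta)=-\gamma$, and its entries lie in $[-D,D]$. On the core we take $\delta/2$, which costs at most half as much as $\delta$ does there.

Now consider a cluster $C$ and a pattern $\pi$ that occurs in $a\ge1$ of the summands. Let $\delta^\pi$ be the sum of these summands, restricted to $C$, and let $2^j\le a<2^{j+1}$. The state $(2^j/a)\delta^\pi$ is a fractional solution of the recursive call for $\pi$ and $j$. By Corollary 3.1 and (R1), this call returns a move $y_k$ with
$$g(y_k)\le(2^j/a)\,g(\delta^\pi).$$
We set $t_k=a/2^{j+1}$. Then $t_ky_k$ agrees with $\delta^\pi/2$ on the attaching joints, and $t_kg(y_k)\le g(\delta^\pi)/2$. All other coefficients are $0$.

The resulting vectors agree with $\delta/2$ on all joints of the core. By (2.2), the values $g(\delta^\pi)$ add up to at most the cost of $\delta$ on $C$. So the total value is at most $g(\delta)/2$. ∎

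The complete procedure is Algorithm 1.

```
Algorithm 1: Level(T, f)
Output: an optimal integer state, or "infeasible"

extend all domains to 0;  x ← 0;  choose the core;
repeat ⌈4J ln(2sUM)⌉ + 1 times
    g ← residual costs at x;
    for each cluster C, pattern π of C, and 2^j ≤ D do
        move ← Level(C, g with the attaching joints fixed to 2^j π);
    y ← optimal solution of the master problem;
    choose θ in (1/(2J), 1/J] such that all denominators
        of θy are powers of two;
    x ← x + θy, rounded by Lemma 3.3;
return x if it lies in the original domains, else "infeasible";
```

**4.2 Dealing with the Coupling Constraints.** The master problem is not totally unimodular in general. However, only $O(B)$ of its constraints separate it from a collection of basic problems.

**LEMMA 4.3.** *The master problem can be solved in expected time $s^{1+o(1)}(B\log sU)^{O(1)}$. The solution has a common denominator with $(B\log sU)^{O(1)}$ bits.*

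*Proof.* Write each real entry of a core vector as a sum of bounded variables, one for each linear piece. This makes the objective linear. Drop the $O(B)$ equations on the joints that do not lead to a pendant cluster, and call the resulting polytope $P$.

A move of a pendant cluster is nonzero on at most one element of its joint. Thus each entry of $y^v$ on this joint is a signed sum of variables $2^jt_k\in[0,2^j]$, and none of these variables occurs in another equation. For any linear objective on $P$, sorting the variables of each entry by their unit cost therefore gives a separable convex cost on $L_v$. The remaining coefficients $t_k$ occur in no equation. So Property 2.1, applied once per core node, optimizes any linear function over $P$. The optimum is integral in the scaled variables.

Let $\Pi$ be the image of $P$ under the linear map that lists the violations of the dropped equations and the objective value. It lies in dimension $O(B)$. Its vertices, and the images of the optima just described, have coordinates with $O(\log sU)$ bits. We need the cheapest point of $\Pi$ with zero violations.

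By the equivalence of optimization and separation [13, Ch. 6], this point is found with $(B\log sU)^{O(1)}$ linear optimizations over $\Pi$, whose objectives have $(B\log sU)^{O(1)}$ bits. The method would run identically on the convex hull of the answers that it received. Hence the point is a convex combination of these answers. A linear program of size $(B\log sU)^{O(1)}$ yields the coefficients, and we apply them to the corresponding points of $P$. ∎

*Proof of Theorem 4.1.* If $q$ is the common denominator from Lemma 4.3, we take $\theta=q/2^p$ for the least $p$ with $2^p\ge qJ$. By Lemmas 4.2 and 3.3, each iteration multiplies $\gamma$ by at most $1-1/(4J)$. Initially $\gamma\le2sUM$, and $\gamma$ is always an integer. So it is zero at the end, and Lemma 4.1 shows that the answer is correct.

The recursion has depth $H=O(1+\log_Bs)$. The bound $U$ grows by a factor $O(s)$ per level, so the data of all calls have $\Lambda=O(\log^2sU)$ bits. A call makes $O(\Lambda^2)$ iterations, each with $O(\Lambda)$ recursive calls per cluster. Since the clusters are disjoint, all calls together have size $s\Lambda^{O(H)}$. By Lemmas 4.3 and 3.3, each unit of size costs $s^{o(1)}(B\Lambda)^{O(1)}$ time. ∎

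## 5 Computing the Tree

It remains to prove Theorem 3.1. We find separations by solving random linear systems. These are solved quickly with the help of trees for the two halves of $A$, which we compute recursively. "With high probability" means with failure probability $N^{-c}$ for an arbitrarily large constant $c$, where $N$ refers to the original matrix.

**LEMMA 5.1.** *Given a tree of size $O(N)$ that represents $L(A)$, we can multiply by $A$ and by $A^T$ with $O(N)$ operations over any field.*

*Proof.* Root the tree. For a joint $Z$, let $W_Z$ be the space of the values on $Z$ of those states of the subtree below $Z$ that vanish on all columns of $A$. Call $z\in Z$ *free* if $\mathbf e_z\in W_Z$. The proof of Lemma 3.1, with $Z$ shifted like the other joints, shows that up to shifts $W_Z$ is spanned by the patterns that it contains. So up to shifts, $W_Z$ consists of the vectors that vanish on the non-free elements. The free elements are found bottom-up by $O(1)$ connectivity tests, or by enumeration, at each node.

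Let $h$ be given. Going up, compute at each node $v$ a vector of $L_v$ that agrees with $h$ on the columns and with the vectors of its children on the non-free elements of their joints. It exists because $(Ah,h)$ extends to a state. Going down, repeat this with the joint to the parent also prescribed, by the parent's final vector. The result is a state with real part $(Ah,h)$.

Each step completes a partial vector of a basic space. This takes a fixed sequence of $O(|E_v|)$ additions and subtractions, along a spanning forest in the two graph cases. Transposing the resulting linear program of operations gives the product with $A^T$. ∎

**5.1 Cutting Binary Matrices.** We now read $A$ modulo $2$. Each element is a *point*: row $i$ is the $i$th unit vector, and a column is itself. The cycles of $L(A)$ are the sets of elements that sum to zero. With $\langle X\rangle$ denoting the span and $\bar X$ the complement, let
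$$S=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \lambda(X)=\dim\big(\langle X\rangle\cap\langle\bar X\rangle\big)=\operatorname{rank}S[X,\bar X].$$
The function $\lambda$ is symmetric and submodular.

We first build a *binary tree of networks*. Its nodes are binary matroids that are graphic, cographic, or regular with at most ten elements, and its three-element joints are triangles. The cycles of $L(A)$ shall be exactly the real parts of the sets that meet every node in a cycle. Signs are restored at the end.

A *piece* is a binary matrix with at least four elements whose matroid is regular and satisfies $\lambda(X)\ge\min\{2,|X|,|\bar X|\}$ for all $X$. The nontrivial sets with $\lambda\le1$ correspond to the components and the splits of the bipartite graph $S$ [9]. The split decomposition takes linear time [10]. It gives a tree with joints of size at most one, whose nodes are submatrices of $A$. Each is a single row, a single column, or a piece. A split adds one row and one column, so the pieces have $O(m)$ rows and $O(n)$ columns in total.

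Call a set $X$ in a piece *separating* if $\lambda(X)\le2$. By submodularity,

$$\text{the union of two separating sets that share two points is separating.}\tag{5.1}$$

If $X$ is separating and $|X|,|\bar X|\ge4$, let $Z$ consist of the three nonzero vectors in $\langle X\rangle\cap\langle\bar X\rangle$. *Cutting* along $X$ produces the point sets $X\cup Z$ and $\bar X\cup Z$. We use two results of Seymour [19]; see also [17, Sect. 9.3 and Cor. 13.4.6].

* **(S1)** Both point sets are again pieces.
* **(S2)** A piece that is not graphic, cographic, or the ten-element matroid $R_{10}$ has a separating set $X$ such that each of $X$ and $\bar X$ has at least six points outside the span of the other.

A set is a cycle if and only if its parts in $X$ and $\bar X$ have the same sum, which then lies in $Z\cup\{0\}$. An earlier triangle has two points on one side, so it is contained in one of the new point sets. We can therefore hand each real element and each earlier joint to one of two new nodes, and connect these by the joint $Z$.

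A node then holds parallel copies of points of its piece, one for each use. This keeps it graphic or cographic. The matroid $R_{10}$ has no triangle, so it never results from a cut. Cutting preserves the sum of $(\text{rank}-2)$ over the pieces, and each piece has rank at least three. Hence there are $O(N)$ cuts, and the tree has size $O(N)$.

Cutting needs no pivoting. Let $C$ be the column space of the block with rows in $X$ and columns in $\bar X$. A basis of $\langle\bar X\rangle$ consists of the rows in $\bar X$ and a basis of $C$, and the latter lies in $Z$. So the matrix of $\bar X\cup Z$ is the old submatrix on $\bar X$ bordered by three lines, from which repeated points are deleted as columns. The same holds for $X\cup Z$. The borders are read off the two off-diagonal blocks in linear time.

**5.2 Finding the Cuts.** Fix a piece with $k$ points, where $k$ exceeds a large constant. Let $S$ refer to this piece, and let $\mathbb F$ be a field of characteristic two and size $N^{\Theta(1)}$. A *probe* with root set $R$, $|R|\ge2$, chooses a random diagonal matrix $\Delta$ and three random vectors supported on $R$. It solves the three corresponding systems with matrix $S+\Delta$ over $\mathbb F$. This assigns a vector $w_e\in\mathbb F^3$ to each point $e$.

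**LEMMA 5.2.** *With high probability, any two vectors $w_e$ with $e\notin R$ are independent, and three of them are dependent if and only if their points lie in a separating set that avoids $R$.*

*Proof.* First let the entries of $\Delta$ be indeterminates. Let $K=S+\Delta$, let $W\subseteq\bar R$, and let $r$ be the number of points outside $W\cup R$. Complementary blocks of a matrix and its inverse have the same nullity, so
$$\operatorname{rank}K^{-1}[W,R]=\operatorname{rank}K[\bar R,\bar W]-r.$$
By the rank identity for mixed matrices [15, Sect. 4.2], the rank on the right is the minimum of
$$\operatorname{rank}S[X,Y]+|\bar R\setminus X|+|\bar W\setminus Y|$$
over all $X\subseteq\bar R$ and $Y\subseteq\bar W$ for which $\Delta[X,Y]=0$, that is, which are disjoint. Enlarging $X$ or $Y$ never increases this expression, so we may take $Y=\bar X$. We obtain
$$\operatorname{rank}K^{-1}[W,R]=\min\{\lambda(X):W\subseteq X\subseteq\bar R\}.$$
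By the Schwartz–Zippel lemma, the random choices preserve this rank for all $W$ with $|W|\le3$. ∎

By (5.1), a pair $P$ outside $R$ lies in a unique largest separating set $\ell(P,R)$ that avoids $R$. It consists of the points $e\notin R$ for which $w_e$ lies in the plane spanned by the two vectors of $P$.

**LEMMA 5.3.** *Suppose that some separating set $X$ has $|X|,|\bar X|\ge k/20$. Then $\tilde O(1)$ probes find, with high probability, a separating set with at least $k/100$ points on each side.*

*Proof.* Among $O(\log N)$ random choices of disjoint pairs $P,Q$, one has $P\subseteq X$ and $Q\subseteq\bar X$. By (5.1), applied to sets and to complements, the separating sets that contain $P$ and avoid $Q$ form a lattice.

For $R$ avoiding $Q$, let $\mathrm{in}(R)$ be the smallest member of the lattice that contains $R$. For $R$ avoiding $P$, let $\mathrm{out}(R)$ be the smallest complement of a member that contains $R$. These sets are the complements of $\ell(Q,P\cup R)$ and $\ell(P,Q\cup R)$, so each takes one probe. Both operators preserve unions, and $u\in\mathrm{out}(r)$ holds if and only if $r\in\mathrm{in}(u)$.

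Sample $O(\log N)$ points $r\notin P$ and keep those with $|\mathrm{out}(r)|\le19k/20$. This includes all samples from $\bar X$. Starting from $Q$, unite the sets $\mathrm{out}(r)$ one by one. If the union reaches $k/100$ points, then it has at most $0.96k$ points at that moment, and we are done.

Otherwise let $W$ be the final union. With high probability, $W$ contains every $u$ for which $\mathrm{in}(u)$ contains half of $\bar X$. So $|\mathrm{in}(u)|\le39k/40$ for all $u\notin W$. Order $\bar W$ arbitrarily, and find by binary search the shortest prefix $R$ with $|\mathrm{in}(R)|\ge k/100$. Then $|\mathrm{in}(R)|\le k/100+39k/40<0.99k$. ∎

If there is no balanced cut, we cut off many small sets at once.

**LEMMA 5.4.** *Suppose that every separating set has fewer than $k/20$ points on one side. Then $O(\log N)$ probes find, with high probability, disjoint separating sets $X_1,X_2,\dots$ with $4\le|X_i|<k/20$ that can be cut off in turn and leave a graphic or cographic piece.*

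*Proof.* Call a separating set *small* if it has fewer than $k/20$ points, and call a maximal small set a *lobe*. By (5.1) and the hypothesis, the union of two small sets that share two points is small. So every pair lies in exactly one lobe.

A random triple $R$ avoids a given lobe and is contained in no lobe with probability at least $3/4$. In that case, for a pair $P$ in the given lobe, the complement of $\ell(P,R)$ is not small. Hence $\ell(P,R)$ is small and equals the lobe. Listing the small sets $\ell(P,R)$ with at least four points for $O(\log N)$ triples thus finds all lobes of that size, along with some of their subsets.

Process the list by decreasing size. If a set has at least four unassigned points, assign these points to a new set $X_i$. Proper subsets of lobes come after their lobes and are skipped. Each earlier set $X_j$ shares at most one point with the current lobe. If $W$ is a separating subset of this lobe, then
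$$\lambda(W\setminus X_j)+\lambda(X_j\setminus W)\le\lambda(W)+\lambda(X_j)\le4$$
and $\lambda(X_j\setminus W)\ge2$. So we may remove the sets $X_j$ one by one, and $X_i$ is separating.

Let $Z_i$ be the triangle of $X_i$. These triangles are distinct. Indeed, if $Z_i=Z_j$, then $X_i\cup X_j$ would be small and would lie in two lobes.

When it is the turn of $X_i$, the current piece also contains the triangles $Z_j$ for $j<i$, the sets $X_j$ for $j>i$, and the unassigned points. All of these lie in $\langle\bar X_i\rangle$, so $X_i$ is still separating. They are at least 19 objects, since each accounts for fewer than $k/20$ original points. Six points hold at most five triangles and six disjoint sets, so the objects cover at least seven points. At most three of these lie in $X_i$. Thus the cut is allowed and (S1) applies.

The final piece consists of the unassigned points and the triangles $Z_i$. Let $(V,V')$ be a partition of it with $\lambda(V)\le2$. Each $Z_i$ is spanned by one side, and we put $X_i$ on that side. Together with the unassigned points, this gives a partition $(\hat V,\hat V')$ of the original piece.

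Write a vector of $\langle\hat V\rangle\cap\langle\hat V'\rangle$ as a sum of points of $\hat V$ and also as a sum of points of $\hat V'$. The contribution of each $X_i$ then lies in $\langle\bar X_i\rangle$, and hence in $\langle Z_i\rangle$. So the vector lies in $\langle V\rangle\cap\langle V'\rangle$. Thus $\hat V$ is separating, and we may assume that it lies in a lobe.

If this lobe gave rise to some $X_i$, it contains no unassigned point and no other $X_j$. Otherwise it contains at most three unassigned points and no $X_j$. In both cases, $V$ has at most three points outside $\langle V'\rangle$. By (S2), the final piece is graphic or cographic. It is not $R_{10}$, because it contains a triangle or has $k>10$ points. ∎

**5.3 Putting the Tree Together.** We now combine these steps.

*Proof of Theorem 3.1.* Halve $A$ along its longer dimension and compute trees for both halves recursively. By Lemma 5.1, we can then multiply by any submatrix of $A$ or $A^T$ in $O(N)$ field operations. The recursion has $O(\log N)$ levels, each with $O(mn)$ matrix entries in total. So it suffices to finish in time $\tilde O(mn)$.

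For each piece from the split decomposition, we try Lemma 5.3 and recurse on both sides of the cut. If that fails, we apply Lemma 5.4 and recurse on the pieces $X_i\cup Z_i$. A piece of constant size is cut by enumeration until (S2) applies. The depth is $O(\log N)$. Hence the matrix of every piece that we probe is a submatrix of $A$ bordered by $O(\log N)$ lines.

Call the rows *rare* if $m\le n$, and the columns otherwise. Consider a piece with $k$ points, of which $\rho$ are rare. Eliminating the other unknowns reduces a probe to systems of dimension $\rho$. Wiedemann's algorithm [24] solves these with $\tilde O(\rho)$ matrix-vector products and $\tilde O(\rho^2)$ further operations. With the fast product, this takes time $\tilde O(\rho N)$. With the explicit matrix, it takes time $\tilde O(\rho^2k)$.

The remaining work on the piece takes time $\tilde O(\rho k)$, for the following reasons.

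* A separating set with at least four points contains a row and a column, because four distinct nonzero binary vectors have rank at least three.
* The list in Lemma 5.4 is therefore obtained by sorting, for each rare point $e$, the other points by the plane that they span with $w_e$.
* For the same reason, the cuts of Lemma 5.4 increase the numbers of rows and columns by at most a constant factor. Performed in place, with repeated points deleted at the end, they take time $\tilde O(\rho k)$ together.
* The graph of the final piece is found in time almost linear in its matrix [3].

We use the explicit matrix if $\rho\le\log^2N$. Such pieces cost $\tilde O(N)$ per level in total. In every other piece, at least half of the rare elements stem from the split decomposition and belong to no other piece of the same level. So the values $\rho$ of these pieces add up to $O(\min\{m,n\})$ per level, and they cost $\tilde O(mn)$. Every cut is checked when it is made, and every final piece is checked by constructing its graph. After a failed check or a timeout we restart, so the result is always correct.

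It remains to restore the signs. Choose a regular space for each node. Since the joints are disjoint, we can change signs such that each three-element joint gives the circuit $\mathbf 1_Z$ on both sides. By Corollary 3.1, the represented space $L'$ is regular, and each of its cycles is the real part of a set that meets every node in a cycle. Conversely, take such a set and replace it by its symmetric difference with each joint that it meets at least twice. Lemma 3.2 then shows that its real part is a cycle of $L'$.

So $L'$ and $L(A)$ have the same cycles. By (R3), $L'=L(A')$ for a matrix $A'$ that differs from $A$ by signs of rows and columns. We compute $A'$ with $\min\{m,n\}$ products by Lemma 5.1, read off the signs along a spanning forest of the bipartite graph of $A$, and apply them to the real elements. ∎

We have not implemented the algorithm, and its hidden factors are large. It remains open whether the overhead in Theorem 4.1 can be made polylogarithmic, and whether its dependence on $U$ can be removed.
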